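# LIMITS TO LOCAL ADAPTIVITY FOR CONVEX PENALTIES OF FINITE MEMORY

Claude

*Autonomous unpublished manuscript*

Penalized least squares is studied for equidistant regression with Gaussian errors. A nonrandom convex penalty has *memory* $R$ if it is a sum of local convex terms which communicate through $R$ hidden real variables. The penalties of locally adaptive regression splines, trend filtering and smoothing splines have bounded memory. For fixed $R$ and $2\le s=o(n)$, the best worst-case mean squared error over step functions with $s$ jumps is shown to be $(s/n)^{2R/(2R+1)}$, up to a logarithmic factor. For functions of bounded variation the best exponent is found for every empirical $L_p$ loss with $2<p<\infty$. It is always smaller than the minimax exponent. If the $(k-1)$th derivative has bounded variation and $k+1<p<2k+1$, memory of order $\log\log n$ is necessary and sufficient for the rate $n^{-k/(2k+1)}$. Locally adaptive regression splines themselves miss this rate for every $p>2$, however their smoothing parameter is chosen from the data.

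*Key words and phrases.* Penalized least squares, total variation, local adaptivity, lower bounds, rates of convergence.

**1. Introduction.** This paper asks how much spatial adaptivity can be obtained from a convex roughness penalty. We observe

$$Y_i=m_0(i/n)+\varepsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

with independent standard normal errors. Throughout, $n$ is a power of 2. A function is identified with its vector of values at the design points. Accuracy is measured by $\|g\|_{n,p}=(n^{-1}\sum_i|g_i|^p)^{1/p}$ with $2\le p<\infty$.

The locally adaptive regression spline $\hat m_{k,\lambda}$ of Mammen and van de Geer (1997) minimizes $\sum_i(Y_i-m(i/n))^2+\lambda\,\mathrm{TV}(m^{(k-1)})$. For $p=2$ they proved that it attains the optimal rate $n^{-k/(2k+1)}$ over

$$\mathcal M_k=\{m:\mathrm{TV}(m^{(k-1)})\le1\},$$

which no linear estimate does.

There are two more demanding tests of local adaptivity. First, the optimal rate over $\mathcal M_k$ remains $n^{-k/(2k+1)}$ for all $p<2k+1$. Multiscale methods reach it, at least up to logarithms [see Nemirovskii (1985), Donoho, Johnstone, Kerkyacharian and Picard (1995) and del Álamo, Li and Munk (2021)].

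Second, wavelet thresholding estimates every step function with $s$ jumps with squared error $s/n$, up to logarithms [Donoho and Johnstone (1994)]. Total variation estimates do so if the jumps are well separated [Guntuboyina, Lieu, Chatterjee and Sen (2020), Ortelli and van de Geer (2021)]. Without separation, Fan and Guan (2018) proved that the worst-case mean squared error of $\hat m_{1,\lambda}$ is at least of order $(s/n)^{1/2}(\log n)^{-5}$.

One might hope to pass these tests with a better roughness penalty. One could combine several derivatives, use weights or other convex functions, or introduce latent components. We show that no such modification of bounded size is enough. We define the memory $R$ of a convex penalty and prove lower bounds for all nonrandom penalties of memory $R$. For $k=1$ we construct penalties that match these bounds up to a factor $(\log n)^{1/2}$. The resulting rates are

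$$(s/n)^{R/(2R+1)}\qquad\text{and}\qquad n^{-1/(p+1/S_R)},\quad S_R=\sum_{i=0}^{R-1}(p-2)^i. \tag{1.2}$$

The first is for step functions and $p=2$, and the second is for $\mathcal M_1$ and $p>2$. Convexity alone is not the obstacle, because soft thresholding of Haar coefficients corresponds to a convex penalty of memory $O(\log n)$. For every $k$ and $k+1<p<2k+1$, we show that the memory needed for the optimal rate over $\mathcal M_k$ is of exact order $\log\log n$.

The closest earlier results are the lower bounds for linear estimates [Nemirovskii, Polyak and Tsybakov (1985), Donoho and Johnstone (1998)] and the bound of Fan and Guan for one particular penalty. Bounds for whole classes of penalties are known in high-dimensional linear regression. Zhang, Wainwright and Jordan (2017) treat coordinatewise separable penalties on a specially constructed design, and Celentano and Montanari (2022) treat convex penalties on Gaussian designs. Our design is the usual one, and the obstruction comes from the local form of the penalty.

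The penalties are described in Section 2 and the rates are stated in Section 3. Section 4 gives some values of the exponents and says what remains open. Most proofs are in Section 5.

**2. Penalties of finite memory.** We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_I$ for its restriction to the coordinates in $I$. For a lower semicontinuous convex $J:\mathbf R^n\to[0,\infty]$, not identically infinite, put

$$T(y)=T_J(y)=\arg\min_\theta\{\tfrac12\|y-\theta\|^2+J(\theta)\},\qquad r(y)=y-T(y).$$

Both $T$ and $r$ are 1-Lipschitz. We say that $J$ has *memory $R$* if

$$J(\theta)=\inf_{z_0,\dots,z_n\in\mathbf R^R}\ \sum_{t=1}^n\Phi_t(z_{t-1},\theta_t,z_t) \tag{2.1}$$

for lower semicontinuous convex functions $\Phi_t$ with values in $[0,\infty]$. These may depend arbitrarily on $t$ and $n$, but not on the data. No symmetry or homogeneity is assumed. A penalty of memory $R$ also has memory $R+1$. Here are some examples.

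(a) Every sum of nonnegative lower semicontinuous convex functions of $(\theta_{t-R},\dots,\theta_t)$ has memory $R$. The state stores the last $R$ values, which is enforced by infinite values of $\Phi_t$. This covers trend filtering [Tibshirani (2014)] with any weights, and monotone or convex regression.

(b) The penalty of $\hat m_{k,\lambda}$ has memory $k$. Take $z_t=(m,m',\dots,m^{(k-1)})(t/n)$, and let $\Phi_t$ be the least cost of passing from $z_{t-1}$ to $z_t$. The same works for smoothing splines.

(c) Total generalized variation, $\min_w\sum_t(\alpha|\theta_t-\theta_{t-1}-w_t|+\beta|w_t-w_{t-1}|)$, has memory 2 [see Chambolle and Lions (1997) and Bredies, Kunisch and Pock (2010)].

(d) In these examples, replacing the penalty by a constraint $J\le\text{const.}$ costs one more coordinate, which holds the running total.

Call (2.1) *regular* if the $\Phi_t$ are finite and continuously differentiable and the criterion $\frac12\|y-\theta\|^2+\sum_t\Phi_t$ is strongly convex in $(\theta,z)$. The optimal states $z_t(y)$ are then unique and continuous in $y$.

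PROPOSITION 1. *Let* (2.1) *be regular. There are continuous functions $u_t(y)\in\mathbf R^R$ and $D_t(y,y')\ge0$ with the following properties. Write $D_I=\sum_{t\in I}D_t$ and $D=\sum_{t=1}^nD_t$. Then*

$$D(y,y')=\langle r(y)-r(y'),T(y)-T(y')\rangle. \tag{2.2}$$

*For three data vectors $y_0,y_1,y_2$, write $\Delta_lg=g(y_l)-g(y_0)$. Then, for $0\le x'<x\le n$ and $I\supseteq(x',x]$,*

$$\begin{aligned}&\Big|\Delta_1u_x\cdot\Delta_2z_x-\Delta_1u_{x'}\cdot\Delta_2z_{x'}+\sum_{x'<t\le x}\Delta_1r_t\,\Delta_2T_t\Big|\\&\qquad\le D_I(y_0,y_1)+D_I(y_0,y_2)+D_I(y_1,y_2).\end{aligned} \tag{2.3}$$

PROOF. Put $w_t=(z_{t-1},T_t,z_t)$. The first-order conditions say that $\nabla\Phi_t(w_t)=(-u_{t-1},r_t,u_t)$ for vectors $u_t$ with $u_0=u_n=0$. Let

$$G_t(y,y')=\Phi_t(w_t(y'))-\Phi_t(w_t(y))-\nabla\Phi_t(w_t(y))\cdot(w_t(y')-w_t(y))\ge0,$$

and let $D_t(y,y')=G_t(y,y')+G_t(y',y)$. On summation the terms containing $u$ telescope, which gives (2.2). In the same way, (2.3) follows by summing the three-point identity [Chen and Teboulle (1993)]

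$$\Delta_1\nabla\Phi_t(w_t)\cdot\Delta_2w_t=G_t(y_0,y_2)+G_t(y_1,y_0)-G_t(y_1,y_2).\qquad\square$$

A matrix with entries $\Delta u_x\cdot\Delta z_x$ has rank at most $R$. Bounding a state dimension from below by such a rank is a classical idea in linear systems theory [Ho and Kalman (1966)]. Inequality (2.3) makes it available for our nonlinear estimates.

We now describe the penalties which attain (1.2). Let $0<\mu_1<\dots<\mu_{R+1}$ and $\lambda_1>\dots>\lambda_{R+1}=0$. With the convention $g_{j,0}=g_{j,n+1}=0$, define

$$J(\theta)=\min_{g_1+\dots+g_{R+1}=\theta}\ \sum_{j=1}^{R+1}\Big\{\mu_j\sum_{t=1}^n|g_{j,t}|+\frac{\lambda_j}2\sum_{t=0}^n|g_{j,t+1}-g_{j,t}|\Big\}. \tag{2.4}$$

Each summand is a fused lasso penalty [Tibshirani, Saunders, Rosset, Zhu and Knight (2005)]. The choice $z_t=(g_{1,t},\dots,g_{R,t})$ shows that $J$ has memory $R$. Write $g(I)=\sum_{t\in I}g_t$ and put

$$\omega(h)=\min_j(\lambda_j+\mu_jh),\qquad\mathcal C=\{g:|g(I)|\le\omega(|I|)\text{ for all intervals }I\}.$$

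PROPOSITION 2. *Let $J$ be given by* (2.4).

(i) *$T(y)$ is the element of smallest norm in $y-\mathcal C$.*

(ii) *Let $y=f+\varepsilon$ with $2\varepsilon\in\mathcal C$. Let $j\le R$, $2\mu_j\le\delta\le\mu_{j+1}/2$ and $d=\lfloor6\lambda_j/\delta\rfloor$. Then, for $d<x\le n-d$,*

$$\min_{|t-x|\le d}f_t-\delta\le T_x(y)\le\max_{|t-x|\le d}f_t+\delta.$$

Thus the residuals obey a multiresolution constraint, as in Nemirovskii (1985) and Davies and Kovac (2001). The usual bound of order $(h\log n)^{1/2}$ is replaced by a broken line with at most $R+1$ pieces.

**3. Rates of convergence.** We begin with a general result. It says that a penalty of memory $R$ cannot both suppress the noise and reproduce faint bumps at $R+1$ well separated scales.

A *block* is a dyadic interval $\{lh+1,\dots,(l+1)h\}\subseteq\{1,\dots,n\}$, where $h$ is a power of 2. The estimation error at the signal $f$ is $e(f)=T(f+\varepsilon)-f$. We put

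$$M=R+1,\qquad\eta=c_0M^{-9},$$

where $c_0>0$ is a sufficiently small absolute constant.

THEOREM 3. *Let $a_1,\dots,a_M>0$, and let $h_1,\dots,h_M\le n$ be powers of 2, with*

$$a_j^2h_j\ge1\quad(j\le M),\qquad a_ja_{j+1}h_{j+1}\le\eta^2\quad(j<M),\qquad a_M\le\eta^2. \tag{3.1}$$

*For each $j$ and each block $Q$ of length $h_j$, let $v_{j,Q}$ be a vector which equals $a_j$ on $Q$ and satisfies $\|v_{j,Q}\|^2\le3a_j^2h_j$. Suppose that $J$ has memory $R$ and that $f$ satisfies $E\|e(f)\|^2\le\eta^2a_1^2n$. Then at least $n/2$ points lie, for some $j$, in a block $Q$ of length $h_j$ with*

$$E\|e(f+v_{j,Q})\|_Q^2>\eta^2a_j^2h_j. \tag{3.2}$$

We apply this to the best risk attainable with memory $R$ over a class $\mathcal F$,

$$\mathcal R_p(R,\mathcal F)=\inf_{J\text{ of memory }R}\ \sup_{m_0\in\mathcal F}\big(E\|T_J(Y)-m_0\|_{n,p}^2\big)^{1/2}.$$

The penalty may be tailored to $\mathcal F$, $p$ and $n$. From now on $c$ and $C$ denote positive constants which depend at most on $k$ and $p$. Let $\mathcal S_{k,s}$ be the class of splines of order $k$ (degree $k-1$) with at most $s$ knots.

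THEOREM 4. *There are $c$ and $C$ such that, if $s\ge2k$ and $(n/s)^{1/(2R+1)}\ge CM^C$, then*

$$\mathcal R_2(R,\mathcal S_{k,s})\ge cM^{-C}(s/n)^{R/(2R+1)}.$$

*For $k=1$, under the same conditions,*

$$\mathcal R_2(R,\mathcal S_{1,s})\le C(M\log n)^{1/2}(s/n)^{R/(2R+1)}.$$

In particular, fix $s\ge2$. A mean squared error of $(\log n)^{O(1)}/n$ over $\mathcal S_{1,s}$ is possible if and only if the memory is at least of order $\log n/\log\log n$.

For the bounded variation classes, let $p>k+1$ and $R\ge1$, and define

$$\gamma=\frac{p-k-1}k,\qquad\frac1\tau=\big((k-1)p+1\big)\sum_{i=1}^R\gamma^{-i},\qquad\rho=\frac1{2+1/k+\tau}. \tag{3.3}$$

THEOREM 5. *Let $k+1<p<\infty$ and $R\ge1$. There are $c$ and $C$ such that, if $n^{\rho\tau\min(1,\gamma^{-R})}\ge CM^C$, then*

$$\mathcal R_p(R,\mathcal M_k)\ge cM^{-C}n^{-\rho}.$$

*For $k=1$ we have $\rho=1/(p+1/S_R)$, and under the same condition*

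$$\mathcal R_p(R,\mathcal M_1)\le C(M\log n)^{1/2}n^{-\rho}.$$

For fixed $R$ the condition holds for all large $n$. As $R\to\infty$, the exponent $\rho$ increases strictly to

$$\min\Big\{\frac k{2k+1},\ \frac{k-1+1/p}{2k-1}\Big\},$$

which is the minimax exponent. So every fixed memory loses a power of $n$. For fixed $R$ [and $s=o(n)$ in Theorem 4], the proofs also show that the lower bounds hold with probability tending to 1.

The next theorem says how fast the memory has to grow.

THEOREM 6. *Let $k+1<p<2k+1$.*

(i) *If $R_n\le(1-\delta)\log\log n/\log(1/\gamma)$ for some $\delta\in(0,1)$, then $n^{k/(2k+1)}\mathcal R_p(R_n,\mathcal M_k)\to\infty$.*

(ii) *There is a $C$ such that $\mathcal R_p(R,\mathcal M_k)\le Cn^{-k/(2k+1)}$ for all large $n$ and all $R\ge C\log\log n$.*

So far the penalty has been nonrandom. For $\hat m_{k,\lambda}$ itself we can allow any choice of $\lambda$ and treat the full range $p>2$.

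THEOREM 7. *Let $k\ge1$ and $2<p<\infty$, and put*

$$\rho^*=\frac k{2k-1}\cdot\frac{(k-1)p+1}{kp+1}<\frac k{2k+1}.$$

*There are functions $m_0=m_{0,n}\in\mathcal M_k$ with*

$$P\big(\|\hat m_{k,\lambda}-m_0\|_{n,p}\ge cn^{-\rho^*}\text{ for all }\lambda>0\big)\to1.$$

Hence $p=2$ is the largest exponent for which the rate in Theorem 10 of Mammen and van de Geer (1997) holds over $\mathcal M_k$.

**4. Some values of the exponents.** The table gives the exact exponent of $1/n$ in $\mathcal R_p(R,\mathcal F)$ for $k=1$. The first numerical column is an upper bound on the exponent of $\hat m_{1,\lambda}$. It comes from Fan and Guan (2018) in the first row and from Theorem 7 in the others.

| Class and loss | $\hat m_{1,\lambda}$ | $R=1$ | $R=2$ | $R=3$ | Minimax |
|---|---|---|---|---|---|
| $\mathcal S_{1,s}$, fixed $s\ge2$, $p=2$ | 1/4 | 1/3 | 2/5 | 3/7 | 1/2 |
| $\mathcal M_1$, $p=5/2$ | 2/7 | 2/7 | 6/19 | 14/43 | 1/3 |
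| $\mathcal M_1$, $p=3$ | 1/4 | 1/4 | 2/7 | 3/10 | 1/3 |
| $\mathcal M_1$, $p=4$ | 1/5 | 1/5 | 3/13 | 7/29 | 1/4 |

On step functions, total variation can thus be improved without any additional memory.

For $k\ge2$ we do not claim that the exponents in Theorems 4 and 5 are attained. We also leave open whether bounded memory suffices over $\mathcal M_k$ when $2<p\le k+1$. Data-dependent penalties are covered only in Theorem 7.

**5. Proofs.**

*Proof of Proposition 2.* The $j$th summand of (2.4) is a norm which takes the value $\lambda_j+\mu_j|I|$ at $\pm1_I$. Decomposition into level sets writes any vector as a positive combination of vectors $\pm1_I$ over which this norm is additive. So its dual ball is $\{g:|g(I)|\le\lambda_j+\mu_j|I|\text{ for all }I\}$. The dual ball of $J$ is the intersection $\mathcal C$ of these sets. Hence $r(y)$ is the projection of $y$ onto $\mathcal C$, which is (i).

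For (ii), write $\theta=T(y)$, $r=r(y)$ and $\omega(I)=\omega(|I|)$. By symmetry it suffices to refute the assumption $\theta_x>\max_{|t-x|\le d}f_t+\delta$.

Call an interval *positive* if $r(I)=\omega(I)$ and *negative* if $r(I)=-\omega(I)$. If $I$ and $I'$ intersect, concavity gives $\omega(I)+\omega(I')\ge\omega(I\cup I')+\omega(I\cap I')$. So the union and intersection of two intersecting positive intervals are positive, and likewise for negative intervals. Let $P$ be the smallest positive interval containing $x$, or $\{1,\dots,n\}$ if there is none. The maximal negative intervals in $P\setminus\{x\}$ are disjoint. We call them *holes*.

We first show that every $t\in P$ with $\theta_t<\theta_x$ lies in a hole. Increasing $r_x$ and decreasing $r_t$ by the same small amount would reduce $\|\theta\|$, so this must violate a constraint. Every positive interval containing $x$ contains $t$. Hence some negative interval $G$ contains $t$ but not $x$. If $G\not\subseteq P$, then $P$ is positive, the sets $P\setminus G$ and $G\setminus P$ are intervals, and

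$$r(P\setminus G)\ge\omega(P)+\omega(G)-\omega(G\setminus P)>\omega(P\setminus G).$$

This is impossible, so $G$ lies in a hole.

Put $\phi_t=\theta_t-f_t-\delta=\varepsilon_t-r_t-\delta$. For every interval $I$,

$$\phi(I)\le\tfrac32(\lambda_j+\mu_j|I|)-\delta|I|\le\tfrac32\lambda_j-\tfrac14\delta|I|.$$

So $\phi(I)>0$ implies $|I|\le d$. Call a hole $G$ *short* if the minimum defining $\omega(G)$ is attained at an index larger than $j$, and *long* otherwise. A short hole satisfies $\phi(G)\ge\omega(G)/2-\delta|G|\ge0$.

Let $I_0$ be the largest interval in $P$ which contains $x$ and meets no long hole. Build it up from $\{x\}$ by adding, one at a time, an adjacent short hole or an adjacent point outside the holes. By induction, the current interval has positive $\phi$-sum and hence length at most $d$. Indeed, an added point $t$ then has $|t-x|\le d$ and $\theta_t\ge\theta_x$, so $\phi_t>0$. Therefore $\phi(I_0)>0$ and $|I_0|\le d$, and both neighbors of $I_0$ belong to $\{1,\dots,n\}$. There are three cases.

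*Case* 1. $I_0=P$. Then $P$ is positive and $\phi(I_0)\le-\omega(P)/2<0$.

*Case* 2. $I_0$ lies between an end of $P$ and a long hole $G$. Then $P$ is positive and consists of $I_0$, $G$ and a possibly empty interval $I'$. So $r(I_0)\ge\omega(P)+\omega(G)-\omega(I')\ge\omega(G)\ge\lambda_j$.

*Case* 3. $I_0$ lies between long holes $G$ and $G'$, whose minima are attained at indices $l,l'\le j$. Applying the $l$th constraint to $G\cup I_0\cup G'$, with the labels chosen so that $l\le l'$, gives

$$r(I_0)\ge\lambda_{l'}+(\mu_{l'}-\mu_l)|G'|-\mu_l|I_0|\ge\lambda_j-\mu_j|I_0|.$$

In Cases 2 and 3 we get $\phi(I_0)\le-\lambda_j/2+(3\mu_j/2-\delta)|I_0|<0$. Each case contradicts $\phi(I_0)>0$. $\square$

*Proof of Theorem 3.* In this proof $C$ is absolute and does not depend on $c_0$. Replacing $J$ by $J(f+\cdot)$, we may take $f=0$. Call a block of level $j$ *resolved* if (3.2) fails. Let $Q_j(x)$ be the block of length $h_j$ containing $x$. Let $X$ be the set of $x$ for which all $Q_j(x)$ are resolved, and suppose that $|X|>n/2$. We shall construct a nonsingular $M\times M$ matrix of rank at most $R$.

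*Step* 1 (*regularization*). Replace $\Phi_t$ by its Moreau envelope with parameter $\beta$, and add $\alpha(|z_{t-1}|^2+|z_t|^2)$. This representation is regular.

As $\beta\downarrow0$, the envelopes increase to $\Phi_t$. By coercivity, the minimizers converge to the minimizer for $\beta=0$. As $\alpha\downarrow0$, the $\theta$-parts of the latter form a minimizing sequence for the strongly convex function $\frac12\|y-\theta\|^2+J(\theta)$, so they converge to $T(y)$. All these estimates are 1-Lipschitz in $y$, so their risks converge too.

Keeping the original list of resolved blocks, we may therefore assume that (2.1) is regular and that

$$E\|T(\varepsilon)\|^2\le2\eta^2a_1^2n,\qquad E\|e(v_{j,Q})\|_Q^2\le2\eta^2a_j^2h_j\quad\text{for resolved }Q. \tag{5.1}$$

*Step* 2 (*intermediate scales*). Choose powers of 2, denoted $K$ and $\ell_1,\dots,\ell_M$, with

$$8M^2\le K<16M^2,\qquad\eta/4<a_i\ell_i^{1/2}\le\eta/2.$$

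By (3.1), $a_j\le\eta^2a_{j+1}$. For small $c_0$ it follows that $\ell_1>\dots>\ell_M\ge16M$ and

$$K\ell_i\le h_j,\qquad q_{ij}:=a_j\ell_i^{1/2}/\eta\le\tfrac12\qquad\text{for }j\le i, \tag{5.2}$$

$$1\le a_j^2h_j\le4\eta a_j\ell_i^{1/2}\qquad\text{for }j>i. \tag{5.3}$$

*Step* 3 (*reflections of the noise*). For a block $B$ with $|B|\ge2$, let $\psi_B$ be the unit Haar vector on $B$, positive on the left half. Put $\xi_B=\langle\varepsilon,\psi_B\rangle$. For a set $S$ of blocks define

$$\varepsilon^S=\varepsilon-2\sum_{B\in S}\xi_B\psi_B.$$

This vector has the same law as $\varepsilon$. We write $\varepsilon^B$ when $S=\{B\}$. Let $\kappa_B(v)=E[\xi_B\langle\psi_B,T(v+\varepsilon)\rangle]$. Then

$$\kappa_B(v)\le\big(E\|e(v)\|_B^2\big)^{1/2},\qquad\kappa_B(v)\le1. \tag{5.4}$$

The first bound uses $E\xi_B=0$. The second follows from $2\kappa_B(v)=E[\xi_B\langle\psi_B,T(v+\varepsilon)-T(v+\varepsilon^B)\rangle]$ and the Lipschitz property.

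Now let $S$ be random and independent of $\varepsilon$. Put $y=v+\varepsilon^S$ and $\Delta=T(y)-T(\varepsilon)$. By (2.2),

$$D(\varepsilon,y)=\langle v+\varepsilon^S-\varepsilon,\Delta\rangle-\|\Delta\|^2\le\tfrac12\|v\|^2-\tfrac12\|\Delta\|^2+\langle\varepsilon^S-\varepsilon,\Delta\rangle.$$

For $B\in S$, the coefficient of $\varepsilon^S$ along $\psi_B$ is $-\xi_B$. Conditioning on $S$ therefore gives

$$ED(\varepsilon,y)+\tfrac12E\|\Delta\|^2\le\tfrac12\|v\|^2+2\sum_BP(B\in S)\{\kappa_B(0)+\kappa_B(v)\}. \tag{5.5}$$

For a resolved block $Q$ of level $j$, choose $S=S_{j,Q}$ as follows. For every $i\ge j$, include each block $B\subseteq Q$ of length $\ell_i$ independently with probability $q_{ij}$. Put $y_{j,Q}=v_{j,Q}+\varepsilon^S$, and let $\Gamma_{j,Q}$ be the corresponding right side of (5.5). By (5.1), (5.4) and the Cauchy–Schwarz inequality,

$$\sum_{Q\text{ resolved}}\Gamma_{j,Q}\le\tfrac32a_j^2n+4\sum_{i\ge j}q_{ij}(n/\ell_i)^{1/2}(2\eta^2a_j^2n)^{1/2}\le8Ma_j^2n. \tag{5.6}$$

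*Step* 4 (*the pairing*). Let $x$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Let $I_i=(x_i',x_i'+K\ell_i]$ be the block of length $K\ell_i$ containing $x$. Its $K$ subblocks of length $\ell_i$ are called its *cells*. For a cell $B$ of $I_i$ put

$$U_B(t)=u_t(\varepsilon^B)-u_t(\varepsilon),\qquad\Psi_B(x)=\sum_{t\le x}\psi_B(t).$$

For $x\in X$ put $Z_j(t)=z_t(y_{j,Q_j(x)})-z_t(\varepsilon)$ and

$$\zeta_{ijB}=U_B(x)\cdot Z_j(x)-U_B(x_i')\cdot Z_j(x_i')-2a_j\xi_B\Psi_B(x)1\{j\le i\}.$$

Fix $i$ and $j$. Let $B$ be a uniformly chosen cell of $I=I_i$, and write $\bar E[\,\cdot\,]=E[\,\cdot\,1\{x\in X\}]$. We claim that

$$\bar E|\zeta_{ijB}|\le CMK\eta a_j\ell_i^{1/2}. \tag{5.7}$$

Write $Q=Q_j(x)$, and let $v$, $S$, $y$, $\Delta$ and $\Gamma$ be the associated quantities of Step 3. We apply (2.3) to $(\varepsilon,\varepsilon^B,y)$. We must bound its three terms $D_I$ and evaluate

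$$\Sigma=\sum_{x_i'<t\le x}\{r_t(\varepsilon^B)-r_t(\varepsilon)\}\Delta_t.$$

*Case* 1: $j\le i$. Here $I\subseteq Q$. By (5.5) with $v=0$ and $S=\{B\}$, and by (5.4) and (5.1),

$$\bar ED_I(\varepsilon,\varepsilon^B)\le4\bar E\kappa_B(0)\le C\eta a_1\ell_i^{1/2}.$$

The terms $D_t$ are nonnegative and the blocks of length $K\ell_i$ are disjoint. So (5.6) gives

$$\bar ED_I(\varepsilon,y)\le\frac{K\ell_i}n\sum_{Q\text{ resolved}}\Gamma_{j,Q}\le8MKa_j^2\ell_i=8MK\eta q_{ij}a_j\ell_i^{1/2}.$$

The third term is the reason for introducing $S$. For fixed $x$ and $B$, the pair $(\varepsilon^B,v+\varepsilon^S)$ has the law of $(\varepsilon,v+\varepsilon^{S\triangle\{B\}})$. The law of $S\triangle\{B\}$ has density at most $1/q_{ij}$ with respect to that of $S$. Hence

$$\bar ED_I(\varepsilon^B,y)\le q_{ij}^{-1}\bar ED_I(\varepsilon,y)\le8MK\eta a_j\ell_i^{1/2}.$$

On $I$ we have $\Delta=a_j+g$, where $g=(T(y)-v)-T(\varepsilon)$. With $g'=T(\varepsilon^B)-T(\varepsilon)$, we have $r(\varepsilon^B)-r(\varepsilon)=-2\xi_B\psi_B-g'$, and this vector has norm at most $2|\xi_B|$. Thus

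$$|\Sigma+2a_j\xi_B\Psi_B(x)|\le2|\xi_B|\,\|g\|_I+a_j(K\ell_i)^{1/2}\|g'\|_I.$$

Since reflections preserve the law of $\varepsilon$, (5.1) gives $\bar E\|g\|_I^2\le8\eta^2a_j^2K\ell_i$ and $\bar E\|g'\|_I^2\le8\eta^2a_1^2K\ell_i$. As $a_1\ell_i^{1/2}\le1$, (5.7) follows.

*Case* 2: $j>i$. We bound $D_I$ by $D$. Fix $x$ and $B$, and note that now $B\notin S$. Applying (5.5) with the sets $\{B\}$, $S$ and $S\cup\{B\}$, and using (5.4), we get

$$ED(\varepsilon,\varepsilon^B)\le4,\qquad ED(\varepsilon,y)\le\Gamma,\qquad ED(\varepsilon^B,y)\le\Gamma+4.$$

Also $E|\Sigma|\le E[2|\xi_B|\,\|\Delta\|]\le2+\Gamma$. By (5.6), $\bar E\Gamma\le8Ma_j^2h_j$. Now (5.7) follows from (5.3).

*Step* 5 (*the rank*). Consider the $K$ vectors $U_B(x_i')\in\mathbf R^R$, where $B$ runs through the cells of $I_i$. Among them, select a basis of their span of maximal volume, breaking ties by a fixed rule. At most $R$ cells are selected, and the selection depends only on $\varepsilon$ and $I_i$. By Cramer's rule, each of the $K$ vectors is a combination of the selected ones with coefficients in $[-1,1]$.

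Let $B_i$ be the cell of $I_i$ containing $x$. Each of the following four events has probability at most $1/8$.

1. $x\in X$ and $\sum_{i,j}\sum_B|\zeta_{ijB}|/(a_j\ell_i^{1/2})>8CM^3K^2\eta$, with $C$ as in (5.7). This is Markov's inequality.
2. Some $B_i$ is selected. The probability is at most $MR/K$.
3. Some $|\xi_{B_i}|$ is smaller than $1/(8M)$.
4. Some $\Psi_{B_i}(x)$ is smaller than $\ell_i^{1/2}/(32M)$. Indeed, $\Psi_{B_i}(x)=\ell_i^{-1/2}\min(t,\ell_i-t)$ with $t$ uniform on $\{1,\dots,\ell_i\}$, and $\ell_i\ge16M$.

Since $P(x\in X)>1/2$, there is an outcome with $x\in X$ for which none of these events occurs. For this outcome write $U_{B_i}(x_i')=\sum_Bc_BU_B(x_i')$, where the sum is over the selected cells and $|c_B|\le1$. Put

$$\bar U_i=\frac{U_{B_i}(x)-\sum_Bc_BU_B(x)}{2\xi_{B_i}\Psi_{B_i}(x)}\in\mathbf R^R.$$

In $\zeta_{ijB_i}-\sum_Bc_B\zeta_{ijB}$ the terms at $x_i'$ cancel. Moreover $\Psi_B(x)=0$ for the cells $B\ne B_i$. Consequently

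$$\bar U_i\cdot Z_j(x)/a_j=1\{j\le i\}+\epsilon_{ij},\qquad\sum_{i,j}|\epsilon_{ij}|\le128M^2\cdot8CM^3K^2\eta.$$

The last bound is an absolute multiple of $M^9\eta=c_0$, so it is below $1/2$ if $c_0$ is small. The inverse of the matrix $(1\{j\le i\})$ is a first difference matrix, of operator norm at most 2. Hence the $M\times M$ matrix $(\bar U_i\cdot Z_j(x)/a_j)$ is nonsingular. But its rank is at most $R=M-1$. $\square$

The next lemma turns Theorem 3 into a risk bound. We call $v_{j,Q}$ a *bump* of level $j$.

LEMMA 8. *Let $a_j$, $h_j$, the bumps and $J$ be as in Theorem 3. Let $N_j\ge1$ be integers with $(N_j-1)h_j\le n/(8M)$. Suppose that $\mathcal F$ contains all sums of $N_j-1$ distinct bumps of each level $j$ and at most one further bump. Then some $f\in\mathcal F$ satisfies*

$$\big(E\|e(f)\|_{n,p}^2\big)^{1/2}\ge\eta(8M)^{-1/2}\min_ja_j(N_jh_j/n)^{1/p}. \tag{5.8}$$

*If $M$ is fixed and $\min_ja_j^2h_j\to\infty$, then $\|e(f)\|_{n,p}$ exceeds half this bound with probability tending to 1.*

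PROOF. We show that there are $f\in\mathcal F$, an index $j$ and a set $A$ with $|A|\ge N_jh_j$ such that

$$E\|e(f)\|_A^2>\eta^2a_j^2|A|/(8M). \tag{5.9}$$

This gives (5.8), because $\|e\|_{n,p}\ge(|A|/n)^{1/p}|A|^{-1/2}\|e\|_A$. It also gives the last claim, because $\|e(f)\|_A$ is 1-Lipschitz in $\varepsilon$ and so has variance at most 1.

Suppose that (5.9) never holds. Independently for each level, choose $N_j-1$ distinct blocks uniformly at random. Let $f$ be the sum of the corresponding bumps, and let $x$ be an independent uniform point. Taking $A=\{1,\dots,n\}$ and $j=1$ shows that $f$ satisfies the hypothesis of Theorem 3.

The probability that $Q=Q_j(x)$ was chosen is at most $1/(8M)$. Suppose it was not, and condition on the unordered collection of bumps in $f+v_{j,Q}$. Then $Q$ is uniform among the $N_j$ blocks of level $j$. Take $A$ to be their union. By Markov's inequality, (3.2) holds with conditional probability at most $1/(8M)$.

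Summing over $j$, we find that (3.2) holds for some $Q_j(x)$ with probability at most $1/4$. This contradicts Theorem 3. $\square$

*Proof of the lower bounds in Theorems 4 and 5.* Fix a spline $\chi$ of order $k$ with $2k$ knots such that $0\le\chi\le1$, $\chi=1$ on $(0,1]$ and $\chi=0$ outside $(-1,2)$. For $k=1$ take an indicator, and for $k\ge2$ use integrated B-splines for the two flanks. For $Q=(t,t+h_j]$ let $v_{j,Q}$ be the function $w\mapsto a_j\chi((nw-t)/h_j)$. It meets the requirements of Theorem 3, and

$$\mathrm{TV}(v_{j,Q}^{(k-1)})\le Ca_j(h_j/n)^{1-k}. \tag{5.10}$$

In each case we give amplitudes $b_j$ and lengths $H_j\le n$ with $b_jb_{j+1}H_{j+1}=1$ and $b_M\le1$. We then put $a_j=c_1\eta^2b_j$, with $c_1=c_1(k)\le1$ small, and round $H_j$ down to a power of 2 to obtain $h_j$. Condition (3.1) holds as soon as $\min_jb_j^2H_j\ge CM^C$. In both cases this is the assumption of the theorem.

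For Theorem 4 take

$$\Lambda=(n/s)^{1/(2R+1)},\qquad b_j=\Lambda^{j-M},\qquad H_j=\Lambda/b_j^2,\qquad N_j=\lceil s/(16kM)\rceil.$$

Then $H_j\le H_1=n/s$, so $(N_j-1)h_j\le n/(8M)$. The sums in Lemma 8 have at most $2k\{M(N_1-1)+1\}\le s$ knots. Since $b_j^2H_js/n=\Lambda^{-2R}$, (5.8) gives the result.

For Theorem 5 put $\sigma=n^{-\rho}$ and $\Lambda=n\sigma^{2+1/k}=n^{\rho\tau}$. Define

$$\log\alpha_j=\log\Lambda\sum_{i=1}^{j-1}\gamma^{-i},\qquad b_j=\sigma\alpha_j,\qquad H_j=n\sigma^{1/k}\alpha_j^{-1-\gamma}.$$

The identity $\alpha_{j+1}^\gamma=\Lambda\alpha_j$ gives $b_jb_{j+1}H_{j+1}=1$ and $b_j^2H_j=\Lambda^{\gamma^{1-j}}$. Put

$$N_j^*=(H_j/n)^{k-1}/b_j=\big(\sigma\alpha_j^{(k-1)p+1}\big)^{-1/k}.$$

By (3.3), $N_j^*\ge N_M^*=1$. In particular $b_M=(H_M/n)^{k-1}\le1$. Also $N_j^*H_j/n=\alpha_j^{-p}\le1$.

Take $N_j=\lceil N_j^*/(8M)\rceil\le N_j^*$. Then $(N_j-1)h_j\le n/(8M)$. By (5.10), the sums $f$ in Lemma 8 satisfy $\mathrm{TV}(f^{(k-1)})\le CMc_1\eta^2\le1$. Since $b_j(N_j^*H_j/n)^{1/p}=\sigma$, (5.8) gives the result.

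For $k=1$ we have $\tau=\gamma^R/S_R=p-3+1/S_R$, which is the stated form of $\rho$. $\square$

*Proof of the upper bounds in Theorems 4 and 5.* Let $k=1$ and keep the amplitudes $b_j$ just defined. In both cases $b_M=1$ and $b_{j+1}/b_j=b_{j+1}^2H_{j+1}\ge4$. With $L=4(\log n)^{1/2}$, use (2.4) with

$$\mu_j=2Lb_j\quad(j\le M),\qquad\lambda_j=L/b_j\quad(j\le R).$$

Then $\omega(h)\ge2Lh^{1/2}$ for $h\ge1$, so $P(2\varepsilon\notin\mathcal C)\le2n^{-6}$. The error $e=\varepsilon-r$ always satisfies $|e_x|\le|\varepsilon_x|+2L$. So the exceptional event contributes $O(n^{-3}\log n)$ to the squared risk, and we may assume $2\varepsilon\in\mathcal C$.

Put $F(\delta)=\#\{x:|e_x|>2\delta\}$. Since $|e_x|\le3\mu_M/2$,

$$\sum_x|e_x|^p\le n(4\mu_1)^p+C\sum_{j=1}^R\int_{2\mu_j}^{2\mu_{j+1}}\delta^{p-1}F(\delta)\,d\delta. \tag{5.11}$$

For $\delta$ in the $j$th range, apply Proposition 2 with $\delta'=\max(2\mu_j,\delta/4)\le\delta$. Then $d\le24\lambda_j/\delta$. Apart from $2d$ boundary points, $x$ is counted in $F(\delta)$ only if $m_0$ oscillates by more than $\delta$ over the indices in $[x-d,x+d]$.

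For $m_0\in\mathcal S_{1,s}$ this gives $F(\delta)\le Cs\lambda_j/\delta$. With $p=2$, the right side of (5.11) is at most

$$CL^2\Big(nb_1^2+s\sum_{j\le R}b_{j+1}/b_j\Big)=CML^2n\Lambda^{-2R}.$$

For $m_0\in\mathcal M_1$, the oscillations sum over $x$ to at most $2d$. As $\delta\le4L$, we get $F(\delta)\le2d+2d/\delta\le CL\lambda_j/\delta^2$. With $p>2$, the right side of (5.11) is at most

$$CL^p\Big(nb_1^p+\sum_{j\le R}b_{j+1}^{p-2}/b_j\Big)=CML^pn\sigma^p.\qquad\square$$

*Proof of Theorem 6.* For (i), by monotonicity in $R$ we may take $R_n$ to be the largest integer allowed. Since $\gamma<1$, we have $\tau\ge c\gamma^{R_n}\ge c(\log n)^{\delta-1}$. So $\Lambda=n^{\rho\tau}\ge\exp\{c(\log n)^\delta\}$, which grows faster than any power of $M$. Now use Theorem 5 and the identity $n^{-\rho}=(\Lambda/n)^{k/(2k+1)}$.

For (ii) we combine block thresholding [Hall, Kerkyacharian and Picard (1998)] with level-dependent thresholds [Delyon and Juditsky (1996)], on a doubly exponential sequence of scales. Fix $1<\beta<2k/(p-1)$. Let $n_0$ be a power of 2 of order $n^{2k/(2k+1)}$. Put

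$$n_l=\max(1,n_02^{-\lceil\beta^l\rceil}),\qquad l=1,\dots,\bar l,$$

where $\bar l\le C\log\log n$ is the first index with $n_{\bar l}=1$. The ratios $g_l=n_0/n_l$ satisfy $g_l\le Cg_{l-1}^\beta$.

Let $V_l$ consist of the vectors which are polynomials of degree less than $k$ on every block of length $n_l$. For a block $A$ of length $n_{l-1}$, let $W_{l,A}$ consist of the vectors in $V_l$ which are supported on $A$ and orthogonal to $V_{l-1}$. These spaces and $V_0$ decompose $\mathbf R^n$ orthogonally. With a large constant $C_1$, put

$$t_l=C_1\{n_l^{-1}\log(2g_l)\}^{1/2},\qquad\mathcal C_{l,A}=\{w\in W_{l,A}:\|w\|_\infty\le t_l\},$$

$$J(\theta)=\sum_{l,A}\max_{w\in\mathcal C_{l,A}}\langle\theta,w\rangle.$$

By linear programming duality, the term $(l,A)$ equals $t_l\min_\pi\sum_B\nu_B(\theta-\pi)$. Here $\pi$ runs through the polynomials of degree less than $k$, and $B$ through the blocks of length $n_l$ in $A$. The quantity $\nu_B(g)$ is the maximum of $\sum_{t\in B}g_tw_t$ over such polynomials $w$ bounded by 1 on $B$. It is a convex function of $k$ moments of $g$ on $B$. For each level the state need only hold the coefficients of $\pi$ and $k$ running moments. So $J$ has memory $2k\bar l$.

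The residual is the sum of the projections of $Y$ onto the sets $\mathcal C_{l,A}$. Let $\Pi$ be the projection onto $W_{l,A}$, and let $e$ be the estimation error. We always have $\|\Pi e\|_\infty\le\|\Pi\varepsilon\|_\infty+t_l$. If both $\|\Pi m_0\|_\infty$ and $\|\Pi\varepsilon\|_\infty$ are at most $t_l/2$, then $\Pi e=-\Pi m_0$. Hence

$$\|\Pi e\|_\infty\le3\min(\|\Pi m_0\|_\infty,t_l)+3\|\Pi\varepsilon\|_\infty1\{\|\Pi\varepsilon\|_\infty>t_l/2\}. \tag{5.12}$$

Polynomials $w$ of degree less than $k$ on a block $B$ satisfy $\max_B|w|\le C|B|^{-1/2}\|w\|_B$. So the projections onto the spaces $V_l$ are uniformly bounded in the maximum norm. Taylor's formula then gives $\|\Pi m_0\|_\infty\le C(n_{l-1}/n)^{k-1}\mathrm{TV}_A$. Here $\mathrm{TV}_A$ is the variation of $m_0^{(k-1)}$ over the span of $A$, and $\sum_A\mathrm{TV}_A\le1$.

Also, $\|\Pi\varepsilon\|_\infty$ is at most $Cn_l^{-1/2}$ times the largest absolute value of at most $kg_l$ standard normal variables. For large $C_1$, the last term of (5.12) therefore has $p$th moment at most $Cn_l^{-p/2}g_l^{-p}$.

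Let $e_l$ be the component of $e$ at level $l$. Since $(n_0/n)^k\le Cn_0^{-1/2}$,

$$\begin{aligned}E\|e_l\|_{n,p}^p&\le C(n_{l-1}/n)^kt_l^{p-1}+Cn_l^{-p/2}g_l^{-p}\\&\le Cn_0^{-p/2}\big\{g_{l-1}^{-k}(g_l\log2g_l)^{(p-1)/2}+g_l^{-p/2}\big\}\le Cn_0^{-p/2}g_{l-1}^{-c}.\end{aligned}$$

The last step uses $\beta(p-1)/2<k$. The component of $e$ in $V_0$ is the projection of $\varepsilon$, whose $p$th moment is at most $Cn_0^{-p/2}$. As $\sum_lg_{l-1}^{-c/p}\le C$, Minkowski's inequality gives $(E\|e\|_{n,p}^p)^{1/p}\le Cn_0^{-1/2}$. $\square$

*Proof of Theorem 7.* As in Fan and Guan (2018), we play a short feature against the noise. By Propositions 1 and 2 of Mammen and van de Geer (1997), $\hat m=\hat m_{k,\lambda}$ can be taken to be a spline. Its residuals satisfy

$$H(t):=\sum_ir_i(i/n-t)_+^{k-1}=\pm(k-1)!\,\lambda/2 \tag{5.13}$$

at each knot $t$, with the sign of the jump of $\hat m^{(k-1)}$. Optimality also gives $2|\langle r,g\rangle|\le\lambda\,\mathrm{TV}(g^{(k-1)})$ for every $g$.

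Put $w=n^{-kp/((2k-1)(kp+1))}$ and $\sigma=w^{k-1+1/p}=n^{-\rho^*}$. Then $nw^{2k-1}\to\infty$ and $n^k(w\sigma)^{2k-1}=1$. With $\chi$ as above and $c$ small, the function

$$m_0(t)=cw^{k-1}\sum_{l=0}^{2k}(-1)^l\chi\big((t-\tfrac12)/w-3l\big)$$

belongs to $\mathcal M_k$. Its support lies in an interval $W$ of length $(6k+3)w$. Put $e=\hat m-m_0$, and suppose that $\|e\|_{n,p}\le c_2\sigma$ for some $\lambda$, where $c_2\le1$ is small. We derive a contradiction on an event which does not depend on $\lambda$ and has probability tending to 1.

Each of the $2k+1$ plateaus contains a design point where $\hat m$ has the sign of $m_0$, since otherwise $\|e\|_{n,p}>c_2\sigma$. Each differentiation loses at most one of these alternations. So $\hat m^{(k-1)}$ has $k+2$ values of alternating sign in $W$. It therefore has jumps of alternating sign at points $t_0<\dots<t_k$ of $W$.

By (5.13), all terms of the divided difference $[t_0,\dots,t_k]H$ have the same sign. Therefore

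$$c\lambda w^{1-k}\le(t_k-t_0)\,\big|[t_0,\dots,t_k]H\big|=|\langle r,N\rangle|,$$

where $N$ is the normalized B-spline with these knots. It is unimodal, takes values in $[0,1]$ and vanishes outside $W$. Hence

$$|\langle\varepsilon,N\rangle|\le\max_I|\varepsilon(I)|=O_P((nw)^{1/2})=o_P(nw^k),$$

where the maximum is over intervals of design points in $W$. Hölder's inequality gives $|\langle e,N\rangle|\le Cnw^k$. Since $r=\varepsilon-e$, we obtain $\lambda\le Cnw^{2k-1}$, with $C$ independent of $c_2$.

Now put $h=C_2/(n\sigma^2)$, so that $h\to0$ and $nh\to\infty$. Let $\chi_l(t)=\chi(t/h-3l+2)$ for $1\le l\le1/(3h)$, and let $g=\sum_l\operatorname{sign}\langle\varepsilon,\chi_l\rangle\,\chi_l$. Then $|g|\le1$ and $\mathrm{TV}(g^{(k-1)})\le Ch^{-k}$. By the law of large numbers, $\langle\varepsilon,g\rangle\ge c(n/h)^{1/2}$ with probability tending to 1. Thus

$$n\|e\|_{n,p}\ge\langle e,g\rangle\ge c(n/h)^{1/2}-Cnw^{2k-1}h^{-k}=n\sigma C_2^{-1/2}\big(c-CC_2^{1/2-k}\big).$$

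Choosing first $C_2$ large and then $c_2$ small gives the contradiction. $\square$
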